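# Faster Construction of Point Probe Decision Trees for Geometric Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scene contains one member of a known set $S$ of $k$ simple polygons, which have $n$ vertices in all and are divided into classes. Its class is to be found by asking whether chosen points are covered. Arkin, Goodrich, Mitchell, Mount, Piatko and Skiena constructed, in polynomial time, a decision tree whose height is within a factor $4\lg k$ of optimal. They asked whether an $O(\lg k)$ factor is possible in $O(n\log n+|A(S)|)$ time, where $A(S)$ is the arrangement of the polygons, even if no two sides overlap.

We obtain the factor $2\lg k$ on all instances in deterministic $O(n\log n+I)$ time, where $I$ is the number of intersecting pairs of sides. If only a bounded number of sides overlap along any segment, expected time $O(n\log n+|A(S)|)$ suffices. This answers the question for such instances, which include all non-degenerate ones. For unbounded overlap, our time bounds count coincident sides with multiplicity. We also show that, under the hyperclique hypothesis, no $O(\lg k)$ factor is achievable in $n^{1+o(1)}$ time.

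## 1 Introduction

A recognition system often needs only the category of the object before it. A text reader, for instance, must name the letter but may ignore the font. Arkin et al. [3] model this task by a library $S$ of polygons in fixed positions, called *models*, partitioned into *color classes*. One unknown model is present. A *probe* reports whether a given point belongs to it, and a *decision tree* chooses probes adaptively until the class is known. The goal is a tree of small height.

Their main theorem approximates the minimum height $h^*$ within $4\lg k$ in polynomial time. For non-degenerate libraries they obtain $2\lg k$ in time $O(n\log n+hc|A(S)|)$, where $h$ is the height of the tree and $c$ is the number of classes. The factor $hc$, which can be of order $k^2$, comes from traversing the arrangement repeatedly. We show that a constant number of traversals is enough, because the remaining work can be done on a small part of the arrangement.

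### Main Results

Let $P\le k^2/2$ be the number of pairs of models from different classes, and fix $0<\varepsilon\le1$.

- For any $k$ distinct simple polygons, degenerate or not, a decision tree of height at most $(1+\varepsilon)h^*\ln P+1$ can be built deterministically in $O(n\log n+I)$ time. For $\varepsilon\le 2/5$ this height is at most $2h^*\lg k$ (Theorem 3.4).
- If the arrangement is non-degenerate, or more generally if each of its edges lies in $O(1)$ sides, the same height is achieved in expected time $O(n\log n+|A(S)|)$. Randomness is used only to build the arrangement (Theorem 2.3).
- Under the hyperclique hypothesis, no $O(\lg k)$-approximation runs in $n^{1+o(1)}$ time, even for non-degenerate instances with two classes (Theorem 2.1).

### Motivation

The problem contains set cover [3], so a logarithmic factor is unavoidable unless P = NP [12]. It is then natural to ask how quickly such a factor can be achieved, and this is the second open question of [3]. Our first two bounds equal those of the standard algorithms [6, 7] for merely constructing the arrangement.

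### Relation with previous work

Arkin et al. [4] studied the case in which every model is its own class. For abstract instances with classes, Moshkov's greedy algorithm [17] gives height at most $h^*\ln P+1$, which is the best published guarantee we know. Logarithmic approximations are also known with test costs; see [10], and [19] for recent work on identification. The abstract algorithms take a table of all test outcomes as input. Here that table has $k|A(S)|$ entries.

We use Moshkov's measure of progress and match his guarantee up to the factor $1+\varepsilon$. What is new relative to his work is the running time. Agarwal, Ezra and Sharir [2] give near-linear algorithms for the related non-adaptive problem of stabbing planar regions, assuming small union complexity.

Several of our tools are familiar. Decreasing thresholds are a standard way to speed up greedy algorithms [5, 11]. Our short tour is related to spanning trees of low crossing number [8]. Lemma 2.2 uses Székely's crossing method [18]. The reduction in Theorem 2.1 enforces consistency with squares, a Behrend-type idea also used in [1], and encodes the search by strips, in the spirit of [13].

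### Definitions and Notation

The models are pairwise distinct closed simple polygons, and at least two classes are nonempty. Their $n$ boundary segments are called *sides*; coincident sides of different models are counted separately. The *vertices* of $A(S)$ are the endpoints of sides and the intersection points of non-parallel sides. They cut the sides into open *edges*, and the rest of the plane falls into *cells*. Vertices, edges and cells are the *faces*, and $|A(S)|$ is their number. The arrangement is *non-degenerate* if no edge lies in two sides.

All points of a face hit the same models, so we identify probes with faces. For $T\subseteq S$, a probe $q$ divides $T$ into the hit part $h_q(T)$ and the missed part $m_q(T)$. We identify a tree node with the set of models that reach it. Let $P(T)$ be the number of pairs in $T$ from different classes. A decision tree must have $P(T)=0$ at every leaf. Two faces *disagree* on a model if exactly one of them hits it.

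Let $d(F)$ be the number of sides containing the face $F$. At each vertex $v$ fix a *main bundle*: a largest set, possibly empty, of collinear sides having $v$ in their relative interiors. Let $x(v)\ge1$ count the other sides containing $v$. Summing over vertices, define
$$W=\sum_v d(v),\qquad \|A(S)\|=\sum_v d(v)\min\{x(v),\lg k\}.$$
Then $|A(S)|=O(W)$ and $n\le W\le\|A(S)\|\le W\lg k$.

To construct $A(S)$ on a real RAM, first merge the sides on each line into the connected components of their union. This takes $O(n\log n)$ time and gives at most $n$ *segments*, any two of which share at most one point. Their subdivision and its trapezoidal decomposition can be computed in deterministic time $O(n\log n+I)$ [7], or in expected time $O(n\log n+|A(S)|)$ [6]. In $O(W)$ further time we restore the endpoints of the sides, list the sides containing each face, and choose a point in each face. We say that $A(S)$ is *given* when this information is available.

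## 2 The Non-Degenerate Case

We first give evidence that the running time cannot be nearly linear in $n$ alone. The *hyperclique hypothesis* [15] asserts that, for fixed $\ell\ge4$, detecting an $\ell$-clique in a 3-uniform hypergraph on $m$ vertices requires $m^{\ell-o(1)}$ time on a word RAM.

**Theorem 2.1** *Fix $k=2\ell\ge8$ and $\delta\ge0$. Suppose that a decision tree of height less than $kh^*/6$ can be found in $O(n^{1+\delta})$ time for all non-degenerate two-class instances with $k$ models and $O(\log n)$-bit coordinates. Then $\ell$-cliques in 3-uniform hypergraphs can be detected in $O(m^{(\ell-1)(1+\delta)})$ time.*

*Proof.* Number the vertices $1,\dots,m$. Put $b=4\ell^2m^2$ and $\varphi_j(u)=ub^{2j}+u^2b^{2j+1}$ for $1\le j\le\ell$. For $1\le i\le\ell$, let $C_i$ consist of the integers
$$\sum_{j\ne i}(i-j)\varphi_j(u_j),$$
where $(u_j)_{j\ne i}$ ranges over the ordered $(\ell-1)$-cliques. We may assume that such cliques exist.

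Let $R=\ell^2b^{2\ell+2}$. Model $i$ is a comb with spine $\{|x+iy|\le R,\ 3R\le y\le3R+1\}$ and teeth
$$\{|x+iy-t|\le 1/(8\ell),\ -i\le y\le3R\},\qquad t\in C_i.$$
No spine meets another comb. Teeth of different combs have different slopes and end at different heights, so the arrangement is non-degenerate. The combs form one class. As in [3], a distant translated copy forms the other. With radix sorting, the construction takes $O(m^{\ell-1})$ time.

If $(u_1,\dots,u_\ell)$ is a clique, the point $\bigl(-\sum_j j\varphi_j(u_j),\ \sum_j\varphi_j(u_j)\bigr)$ lies in all combs of the first class. Hence $h^*=1$.

Conversely, suppose a point lies in four combs, with index set $Q$. For $i\in Q$ it lies in a tooth $t_i$, arising from a tuple $(u^{(i)}_j)_{j\neq i}$. For distinct $i_1,i_2,i_3\in Q$, the integer
$$(i_2-i_3)t_{i_1}+(i_3-i_1)t_{i_2}+(i_1-i_2)t_{i_3}$$
has absolute value at most $3/8$, so it is zero. Expanded in powers of $b$, it has integer coefficients of absolute value at most $3\ell^2m^2<b$. Each of them must therefore vanish.

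It follows that, for each $j$, the quantities $(i-j)u_j^{(i)}$ and $(i-j)(u_j^{(i)})^2$ agree on $Q$ with affine functions $\alpha(i)$ and $\beta(i)$. Both quantities are read as $0$ when $i=j$. The equation $\alpha(i)^2=(i-j)\beta(i)$ holds at four points, hence identically. Thus $\alpha(j)=0$, and $u_j^{(i)}$ has one value $u_j$ for all $i\in Q\setminus\{j\}$. Any three indices omit some member of $Q$, so $(u_1,\dots,u_\ell)$ is a clique.

If there is no clique, then, every probe hits at most three models. The path on which all probes miss must eliminate a whole class, so $h^*\ge\ell/3=k/6$. The computed tree therefore has height less than $k/6$ exactly when a clique exists. □

For any constant $C$ we can fix an even $k\ge 8$ with $C\lg k<k/6$ and take $0<\delta<1/(\ell-1)$. This gives the third result of the introduction.

Our algorithm spends time linear in $\|A(S)\|$. Many sides may pass through one vertex even in a non-degenerate arrangement, so we must compare this quantity with $|A(S)|$.

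**Lemma 2.2** *If every edge lies in at most $\mu$ sides, then $\|A(S)\|=O(\mu^2(|A(S)|+n\log k))$.*

*Proof.* Let $\sigma(v)$ be the number of merged segments containing $v$. Then $x(v)\le d(v)\le2\mu\sigma(v)$ and $\sum_v\sigma(v)\le2|A(S)|$. For a power of two $D\ge8$, put
$$J_D=\sum_{\sigma(v)\ge D}\sigma(v),\qquad K_D=\sum_{\sigma(v)<D}\sigma(v)^2.$$

Take the vertices with $\sigma(v)\ge D$, and join those that are consecutive along a segment. This draws a simple graph with $V\le J_D/D$ vertices and $E\ge J_D-n$ edges. Its edges cross only at vertices with $\sigma(v)<D$, so there are at most $K_D/2$ crossing pairs.

The crossing lemma (see [18]) gives at least $E^3/(64V^2)$ crossing pairs whenever $E\ge4V$. If $J_D\ge2n$, then $E\ge J_D/2\ge4V$, and hence $K_D/2\ge J_DD^2/512$. In all cases,
$$J_D\le2n+256K_D/D^2.$$
Consequently
$$K_{2D}\le K_D+2DJ_D\le(1+512/D)K_D+4nD.$$

The product of the factors $1+512/D$ over powers of two converges, and $K_8=O(|A(S)|)$. Thus $K_D=O(|A(S)|+nD)$, and
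$$\sum_v\sigma(v)\min\{\sigma(v),D\}=K_D+DJ_D=O(|A(S)|+nD).$$
Now let $D$ be the least power of two that is at least $\max\{8,\lg k\}$. □

**Theorem 2.3** *Fix $0<\varepsilon\le1$, and suppose every edge of $A(S)$ lies in $O(1)$ sides. A decision tree of height at most $(1+\varepsilon)h^*\ln P+1$ can be constructed in expected time $O(n\log n+|A(S)|)$. The time bound is deterministic if $A(S)$ is given.*

*Proof.* Construct $A(S)$ as in Section 1 and apply Theorem 3.4 below. Lemma 2.2 bounds both $W$ and $\|A(S)\|$ by $O(|A(S)|+n\log k)$. □

## 3 The Degenerate Case

From now on sides may overlap arbitrarily. The following bound takes the place of Lemma 2.2.

**Lemma 3.1** $\|A(S)\|=O(n+I)$.

*Proof.* The product $d(v)x(v)$ counts ordered pairs $(s,s')$ of sides containing $v$, with $s$ outside the main bundle. A non-parallel pair is counted at no more than one vertex. A collinear pair, possibly with $s=s'$, is counted at no more than four vertices that are endpoints of $s$ or $s'$.

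In the remaining case, $s$ and $s'$ are collinear and both have $v$ in their interiors. For fixed $v$ and $s$, the number of such $s'$ is at most the size of the main bundle, whose members are not parallel to $s$. So these pairs are no more numerous than the non-parallel ones. □

### 3.1 The Framework

Define the *gain* of a probe $q$ at a node $T$ by
$$g(T,q)=P(T)-\max\{P(h_q(T)),P(m_q(T))\}.$$
Part (c) of the next lemma is the fact behind Moshkov's bound [17].

**Lemma 3.2** *(a) If $T'\subseteq T$, then $g(T',q)\le g(T,q)$.*

*(b) If $q$ and $q'$ disagree on at most $\Delta$ models, then $|g(T,q)-g(T,q')|\le\Delta|T|$.*

*(c) Some face $q$ has $g(T,q)\ge P(T)/h^*$.*

*Proof.* Say that an answer to $q$ *destroys* a pair of differently colored models if it is inconsistent with at least one of them. Then $g(T,q)$ is the minimum, over the two answers, of the number of destroyed pairs in $T$. This gives (a). Each model lies in at most $|T|$ such pairs, which gives (b).

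For (c), descend an optimal tree, always taking an answer that destroys the fewest pairs of the fixed set $T$. The leaf reached has at most one color, so these at most $h^*$ answers together destroy all $P(T)$ pairs. □

A *tour* is a sequence of faces, its *stops*, beginning with the unbounded cell. For each two consecutive stops it lists the models on which they disagree. Its *length* is the number of stops plus the total size of the lists. A tour is *full* if it stops at every face.

We grow the tree in *passes*. A pass follows a tour, and at each stop $q$ it may split any current leaf $T$ into $h_q(T)$ and $m_q(T)$, provided both are nonempty. We use three kinds of pass.

- A *threshold pass* with threshold $\theta>0$ splits every *active* leaf with $g(T,q)\ge\theta$. The children are active.
- A *separating pass* splits every leaf that has marked models in both parts.
- A *prescribed pass* is given $O(k)$ pairs $(X,q)$, and splits the leaf containing model $X$ at the first visit to $q$.

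**Lemma 3.3** *A pass over a tour of length $\lambda$ takes $O(k+\lambda)$ time, apart from splits. All splits in the construction of the tree take $O(k\log k)$ time together. After a threshold pass, $g(T,q)<\theta$ for every active leaf $T$ and every stop $q$.*

*Proof.* For each leaf $T$ we store $P(T)$ and doubly linked lists of its two parts at the current stop. For each part we store its size, its value of $P$, and its number of marked models. Each model points to a record for its leaf and class, which counts the hit and missed members of that class and points to the leaf. All of this is initialized in $O(k)$ time.

Moving a model of class $S_i$ from part $U$ to part $U'$ decreases $P(U)$ by $|U\setminus S_i|$ and increases $P(U')$ by $|U'\setminus S_i|$. So each list entry of the tour takes constant time.

In the first two kinds of pass, we examine a leaf only if one of its models has just moved. Any other leaf either has an empty part or has already failed the test with its present parts. In a prescribed pass, the pairs are stored at their faces.

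To split a leaf, we move the smaller part to new records, in time proportional to its size. Each model is moved at most $\lg k$ times.

Finally, let $T'\supseteq T$ be the leaf that contained $T$ when the threshold pass reached $q$. If $T'$ was split there, then $g(T,q)=0$. Otherwise $g(T,q)\le g(T',q)<\theta$. □

We will need logarithmically many threshold passes, so we run them on a shorter tour. Call a tour *$\Delta$-accurate* if it comes with a set of *exposed* models such that:

- each exposed model has two known *witness* faces, which disagree on it and on at most $\Delta$ models in all;
- for every face $q$, some stop disagrees with $q$ on at most $\Delta$ models, all of them exposed.

### 3.2 The "Two-Tour" Strategy

Set
$$\eta=\varepsilon/4,\qquad \Delta=\lfloor \varepsilon^2(\ln P)/56\rfloor,\qquad \theta_j=P/(1+\eta)^j,$$
and let $L$ be the least positive integer with $\theta_L\le1$. Note that $\Delta\le\lg k$. We use a full tour and a $\Delta$-accurate *short tour*.

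A *greedy stage* starts with a set of active leaves and an error function $e(T)$. For $j=1,\dots,L$, it first deactivates every active leaf with $e(T)>\eta\theta_j$. It then makes a pass over the short tour with threshold $\theta_j$.

The strategy has five steps, none of which needs to know $h^*$.

1. Run a greedy stage from the root, with $e(T)=\Delta|T|$.
2. In each leaf choose a largest class and mark all models outside it. Make a separating pass over the full tour.
3. For each leaf with $P(T)>0$ whose marked model $X$ is exposed, prescribe the two witnesses of $X$. Make a prescribed pass over the full tour.
4. Run a greedy stage, with $e(T)=\Delta$, from the leaves with $P(T)>0$ whose marked model is not exposed.
5. Make all leaves active, and make a pass over the full tour with threshold $1$.

Distinct models are separated by some face. So after Step 2 each leaf has at most one marked model, and Steps 3 and 4 are well defined. These two steps deal with a single model facing a large class, where the error $\Delta|T|$ would be too large. Step 3 extends the two-probe argument of [3, Lemma 2.3].

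**Theorem 3.4** *Let $S$ be a set of $k$ distinct simple polygons partitioned into classes, possibly degenerate, and let $0<\varepsilon\le1$. The two-tour strategy constructs a decision tree of height at most*
$$(1+\varepsilon)h^*\ln P+1.$$
*Given $A(S)$, it runs in deterministic time $O(\varepsilon^{-1}n\log k+\varepsilon^{-3}\|A(S)\|)$. For fixed $\varepsilon$, the total time including the construction of $A(S)$ is $O(n\log n+I)$.*

For $\varepsilon\le2/5$ we have $(1+\varepsilon)\ln P\le\lg P\le2\lg k-1$, so the height is at most $2h^*\lg k$.

*Proof.* We first check that every node $T$ taking part in a greedy stage satisfies
$$P(T)/h^*\le e(T)+\max_q g(T,q),\tag{1}$$
where $q$ ranges over the stops of the short tour. In Step 1 this follows from Lemma 3.2(b) and (c).

In Step 4, either $P(T)=0$, or $T$ consists of an unexposed model $X$ and some models of a single other class. In the latter case, $g(T,q)$ is the number of models of $T$ that $q$ separates from $X$. For every face there is a stop that agrees with it on $X$ and disagrees on at most $\Delta$ other models. Their gains differ by at most $\Delta$, so (1) follows from Lemma 3.2(c).

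*The greedy stages.* Just before and during pass $j$, every active leaf has gain at most $\theta_{j-1}=(1+\eta)\theta_j$ at every stop. This is trivial for $j=1$, and otherwise follows from Lemmas 3.3 and 3.2(a).

A node $T$ split in pass $j$ has $e(T)\le\eta\theta_j$, since $e$ does not increase on subsets. By (1), its probe $q$ satisfies
$$P(T)/h^*\le(1+2\eta)\theta_j\le(1+2\eta)g(T,q).$$
Thus either answer multiplies $P(T)$ by at most $\exp(-1/((1+2\eta)h^*))$. Along a root-to-leaf path, $P(T)$ never increases, and it is at least $1$ just before the last greedy probe. Hence Steps 1 and 4 together put at most
$$(1+2\eta)h^*\ln P+1\tag{2}$$
probes on any path.

We also claim that every leaf produced by a greedy stage satisfies
$$P(T)\le2h^*e(T)/\eta.\tag{3}$$
If $T$ was deactivated just before pass $j$, then (1) gives
$$P(T)/h^*\le e(T)+(1+\eta)\theta_j\le(1+2\eta)e(T)/\eta.$$
If $T$ is still active at the end, its gains at all stops are less than $1$, hence zero, and (1) gives $P(T)/h^*\le e(T)$. This proves (3).

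*The other steps.* Suppose a leaf $T$ of Step 1 receives $a$ marks. Each of its models differs in class from at least $a$ others, so $P(T)\ge a|T|/2$. By (3), $a\le4h^*\Delta/\eta$. Each split in Step 2 reduces the number of marked models in both children, so this step adds at most $4h^*\Delta/\eta$ probes to a path.

Step 3 adds at most two probes, and none if $\Delta=0$. A model that remains with $X$ answers as $X$ does at both witnesses, so the witnesses disagree on it. The leaf of $X$ therefore has at most $\Delta$ models, and $P(T)\le\Delta$ there. The other new leaves have one color each.

Together with (3), this shows that after Step 4 every leaf has $P(T)\le2h^*\Delta/\eta$. Step 5 adds at most that many probes to a path. Afterwards all gains are zero at all faces. By Lemma 3.2(c), every leaf has $P(T)=0$, so the result is a decision tree.

Steps 2, 3 and 5 contribute at most
$$6h^*\Delta/\eta+2\Delta\le7h^*\Delta/\eta\le(\varepsilon/2)h^*\ln P$$
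probes to a path. Adding (2) proves the height bound.

*Running time.* There are three passes over the full tour and $2L=O(1+\varepsilon^{-1}\ln P)$ passes over the short tour. Since $\Delta+1\ge\max\{1,\varepsilon^2(\ln P)/56\}$, the first time bound follows from Lemma 3.3 and Lemma 3.5 below. The second then follows from Lemma 3.1 and the construction of $A(S)$ in Section 1. □

It remains to supply the two tours. Let $G$ be the graph whose nodes are the faces of $A(S)$, with an *arc* for each vertex–edge incidence and each edge–cell incidence. This graph is connected and planar, and has size $O(W)$.

An arc from $F$ to a face $F'$ of higher dimension has *weight* $d(F)-d(F')$. This is a positive integer, since no edge at a vertex lies in all the sides containing that vertex. Distances in $G$ refer to these weights.

**Lemma 3.5** *Given $A(S)$ and an integer $0\le\Delta\le\lg k$, we can compute in $O(\|A(S)\|)$ time a full tour of length $O(W)$ and a $\Delta$-accurate tour of length $O(n+\|A(S)\|/(\Delta+1))$.*

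*Proof.* The *label* of an arc $FF'$, with $F$ of lower dimension, is the set of models on which its ends disagree. Each such model has a side containing $F$ but not $F'$. So the size of the label is at most the weight of the arc. The label can be found in $O(d(F))$ time by a local orientation test at each side containing $F$.

The edges $f$ at a vertex $v$ satisfy $\sum_f d(f)\le2d(v)$. Hence at most three arcs at $v$ have weight less than $d(v)/2$. It follows that the labels of any set of arcs can be found in time proportional to $W$ plus their total weight.

The edge–cell arcs have total weight at most $2W$. With one further arc at each vertex, they form a connected spanning subgraph of weight at most $3W$. Walking around a spanning tree of this subgraph gives the full tour.

Call an arc *light* if its weight is at most $\Delta$. A vertex $v$ has at most $2x(v)+2\le4x(v)$ incident edges, so its light arcs have total weight at most
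$$4x(v)\min\{d(v),\Delta\}\le4d(v)\min\{x(v),\Delta\}.$$
We can therefore compute the labels of all light arcs in $O(\|A(S)\|)$ time. Declare a model exposed if it occurs in one of these labels, and take the ends of that arc as its witnesses.

Le and Wulff-Nilsen [14] prove the following for an absolute constant $\gamma\ge1$. Given a weighted planar graph and $r>0$, one can find deterministically, in linear time, a set $N$ of nodes at pairwise distance at least $r$ such that every node is within $\gamma r$ of $N$.

If $\Delta<\gamma$, the full tour serves as the short tour. Otherwise apply this result to $G$ with $r=\Delta/\gamma\ge1$. Every face is then joined to $N$ by a path of weight at most $\Delta$, and all arcs of this path are light. Hence any tour that stops at all of $N$ is $\Delta$-accurate.

We connect $N$ by Mehlhorn's method [16]. Compute a shortest path forest rooted at $N$, using $\Delta+1$ buckets as the priority queue. Contract each of its trees, and give each remaining arc $uv$ the length
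$$\operatorname{dist}(u,N)+\operatorname{weight}(uv)+\operatorname{dist}(v,N).$$
By [16], a minimum spanning tree of the contracted graph expands to a tree in $G$ that contains $N$ and has at most twice the least possible weight. The contracted graph is planar, so this takes linear time [9].

By Lemma 3.6 below, the resulting tree has weight $O(n+\|A(S)\|/\Delta)$. Compute its labels and walk around it. Finally, put the unbounded cell at the front of the walk. This requires one more list of at most $k$ models, which can be read off from the full tour. □

The last lemma is the source of the logarithmic saving. Its proof is probabilistic, but the algorithm uses only the existence statement.

**Lemma 3.6** *Let $1\le r\le\lg k$, and let $N$ be a set of nodes of $G$ at pairwise distance at least $r$. Then some tree in $G$ contains $N$ and has weight $O(n+\|A(S)\|/r)$.*

*Proof.* Sample each side independently with probability $p=\min\{1,8/r\}$. We build a random connected subgraph $H$ that has small weight and passes near every face. It starts with the unbounded cell, all vertices and edges on sampled sides, and both cells beside each such edge.

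*Arcs at vertices.* Call a vertex *strong* if it lies on a sampled side outside its main bundle. At a strong vertex $v$, add both edge–cell arcs of every incident edge, and one arc from $v$. These arcs weigh at most $5d(v)$, and they connect $v$ with all its incident edges and cells.

Call $v$ *weak* if it lies on a sampled side but is not strong. Its main bundle then runs along two incident edges $f_1,f_2$. Add the arcs $vf_1$ and $vf_2$, each of weight at most $x(v)$. Add also both edge–cell arcs of every other edge at $v$. Those edges lie only in sides outside the main bundle, so these arcs weigh at most $4x(v)$. The added arcs connect $f_1$ with $f_2$. On each side of the bundle's line, they also connect the cell beside $f_1$ with the cell beside $f_2$.

Since $x(v)\le d(v)$, the expected weight added at $v$ is at most
$$5d(v)\min\{1,px(v)\}+6x(v)\min\{1,pd(v)\}\le11\,d(v)\min\{1,px(v)\}.$$
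Also $\min\{1,px(v)\}\le(8/r)\min\{x(v),\lg k\}$. So the expected total is at most $88\|A(S)\|/r$.

Both endpoints of a sampled side $s$ are strong. At each other vertex on $s$, either the vertex is strong or $s$ belongs to its main bundle. Proceeding along $s$, we see that its vertices, its edges, the cells beside those edges, and the arcs added at its vertices all lie in one component of $H$. Call this the component of $s$.

*Joining the components.* Fix a point in each face. Choose a direction "down" that is parallel neither to a side nor to a line through two of these points. The open downward ray from any of the points avoids all vertices and meets each side at most once.

The *descent* from a face is the walk in $G$ that follows this ray. It starts in the first cell of the ray and stops in the cell just before the first sampled side. If the ray meets no sampled side, it stops in the unbounded cell.

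List the sides met by the ray in order, breaking ties in a fixed way. Crossing an edge $f$ costs $2d(f)$. So the weight of the descent is at most twice the number of listed sides preceding the first sampled one. Its expectation is at most
$$2\sum_{i\ge1}(1-p)^i=2(1-p)/p.$$

For each sampled side $s$, add to $H$ the descent from a fixed lowest endpoint of $s$. The open ray does not meet $s$, so this descent is independent of whether $s$ is sampled. The expected total weight of the added descents is therefore at most $np\cdot2/p=2n$.

Each such descent starts in the component of $s$. It ends in the unbounded cell, or in the component of a sampled side whose lowest endpoint is strictly lower. Hence $H$ is now connected, and
$$\mathbb E[\operatorname{weight}(H)]\le2n+88\|A(S)\|/r.$$

*Attaching $N$.* A face $F$ on a sampled side belongs to $H$. From any other face $F$ we can reach the first cell of its descent at cost $d(F)$, and then descend to $H$. Put the sides containing $F$ at the front of the list above. The same estimate then gives
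$$\mathbb E[\operatorname{dist}(F,H)]\le2(1-p)/p\le r/4.$$

Let $\tau$ be the least weight of a tree containing $N$. We may assume $|N|\ge2$. Walking around this tree visits all of $N$ and returns to the start, so $2\tau\ge|N|r$. On the other hand, joining each member of $N$ to $H$ by a shortest path gives a connected subgraph containing $N$. Taking expectations,
$$\tau\le\mathbb E[\operatorname{weight}(H)]+|N|r/4\le\mathbb E[\operatorname{weight}(H)]+\tau/2.$$
Thus $\tau\le4n+176\|A(S)\|/r$. □

**Remark.** The loss of $1+\varepsilon$ in the leading constant can be traded for time. Run Step 1 alone on the full tour, with $\Delta=0$ and $\eta=1/(6\ln k)$. By (3) the result is a decision tree. By (2) and $\ln P\le2\ln k-\ln2$, its height is at most $2h^*\ln k+1$. Given $A(S)$, this takes $O(W\log^2k)$ time.

## 4 Conclusions

A decision tree within a factor $2\lg k$ of optimal can be built within the standard time bound for reporting all intersecting pairs of sides. When overlap is bounded, and in particular for non-degenerate models, it can be built in the $O(n\log n+|A(S)|)$ time asked for in [3], in expectation. Three questions remain.

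- We have not proved the bound $O(n\log n+|A(S)|)$ when unboundedly many sides share an edge that is counted only once. Can $\|A(S)\|$ be replaced there by $|A(S)|$, or at least by $W$?
- Can the exponent in Theorem 2.1 be raised toward $2$?
- Are there short accurate tours, computable equally fast, for polyhedra in higher dimensions?
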